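# From Markovian States to Learnable States: How Much Redundancy Does Online RL Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A time series causal graph determines a minimal Markovian state, and an optimal policy needs no other input. A learner may need more: Xu, Maasch and Gan (2026) report that deep reinforcement learning (RL) improves when redundant variables are added back. We study the statistical side of this observation: *given the graph, how many redundant variables must a learner read in order to explore efficiently?* Our learner sees the minimal state and may read $b$ further variables in each episode. We introduce the **exposure width** $w_b$, a graph parameter computable by maximum flows. For every graph with $n$ variables, in-degree $d$ and $q$ values per variable, and for every $b$, we show that $q^{2w_b}\,\mathrm{poly}(n,q^d,1/\varepsilon)$ episodes suffice. On graphs of bounded degree and bounded congestion, with $q$ above a constant, some task requires $2^{\Omega(w_b)}$ episodes. On these graphs, polynomial learning is therefore possible exactly when $w_b=O(\log n)$. The congestion condition is unnecessary when $b=0$. In particular, a learner restricted to the minimal state can need exponentially many episodes on a graph where one extra reading per episode makes learning polynomial.

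## 1 Introduction

RL algorithms are usually handed a Markovian state, and they use it for two purposes. It is the input to the policy, and it is the record from which the environment is learned. The Markov property justifies the first use. It says little about the second.

Xu, Maasch and Gan (2026) construct a minimal Markovian state from a time series causal directed acyclic graph (DAG). Their experiments show that a Q-network given only this state often learns poorly. They propose Causal MOSE, which keeps the minimal state and uses trainable gates to admit other variables. They attribute its benefit to the way neural networks generalize. This leaves open whether redundancy is needed by *every* learner, and if so, how much.

There is a reason to expect a need. Their construction discards each variable whose influence is passed on entirely within its own time step. Such a variable carries no memory. However, marginalizing it out merges the small mechanisms around it into a larger one. The resulting process is Markov, but its transition kernel can conceal a combination lock.

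Reading a discarded variable separates those mechanisms again. One might therefore try to isolate every mechanism, or at least every mechanism that the actions can influence. The first is unnecessary and the second is insufficient (Section 5). The right quantity concerns the groups of mechanisms that the available readings cannot split, and how strongly each group is linked to the actions.

**Contributions.** We give three results.

1. *A graphical measure of needed redundancy.* We define the exposure width $w_b$ and give a min-max formula that computes it in polynomial time (Proposition 4.3).
2. *An upper bound for every graph and budget.* An optimistic learner that rotates among at most $n$ query sets has sample complexity exponential only in $w_b$ and the in-degree (Theorem 4.4). The mechanisms need not be identifiable.
3. *A converse.* Under degree and congestion bounds, every learner needs exponentially many episodes in $w_b$ (Theorem 4.5). This determines the smallest budget that permits polynomial learning (Corollary 4.6).

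## 2 Related Works

**State Construction and Factored MDPs.** Xu et al. (2026) study the validity and minimality of states, without sample complexity bounds. Factored Markov decision processes (MDPs) are polynomially learnable when all variables are observed (Kearns and Koller, 1999; Osband and Van Roy, 2014). Guo and Brunskill (2017) discard features that affect neither the rewards nor the retained features. Our redundant variables do affect the state, so discarding them destroys the factorization.

**Learning with Extra Observations.** Lee et al. (2023) reveal the entire latent state after each episode. The closest work is that of Shi, Liang and Shroff (2023), whose learner queries a few coordinates of a latent state. They prove a worst-case exponential lower bound and identify two tractable subclasses. Altabaa and Yang (2024) give upper bounds in terms of a d-separating set, for well-conditioned models. Our bounds are specific to the graph and the budget, run in both directions, and need no conditioning assumption.

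**Tools.** Our algorithm is optimistic maximum likelihood (Liu et al., 2023) with a particular query schedule. Its analysis uses cut trees (Gomory and Hu, 1961), the factorization of Tian and Pearl (2002), and coverability (Xie et al., 2023). Lemma C.4 is a variant of the $\ell_1$ potential lemma of Liu et al. The lower bound builds a combination lock (Krishnamurthy et al., 2016) from parity constraints on a graph (Tseitin, 1968) and the inner-product test for equality (Kushilevitz and Nisan, 1997). Hiding a secret from a bounded number of probes is the idea of private circuits (Ishai et al., 2003).

## 3 Preliminaries

**Time Series Causal Models.** Let $\mathcal G$ be a known DAG on actions $A_0,\dots,A_T$ and a set $V$ of $n$ variables arranged in time slices. Edges between variables stay within a slice or point to a later one. The action $A_t$ has no parents, and its children lie in slice $t+1$. We treat the reward $R_t$ as a childless variable of slice $t+1$ whose parents precede that slice. Every variable and action takes $q\ge2$ values, and every variable has at most $d$ parents. Write
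$$\mathbf{fam}(v)=\{v\}\cup\mathbf{pa}_v,\qquad \mathbf{fam}(Y)=\bigcup_{v\in Y}\mathbf{fam}(v).$$
A *model* $\theta$ gives each variable an arbitrary mechanism $\theta_v(x_v\mid x_{\mathbf{pa}_v})$. The true model $\theta^*$ is unknown. We fix a topological order in which $A_t$ lies between slices $t$ and $t+1$.

**Minimal State and Redundant Variables.** Delete all variables with no directed path to a reward. Our upper bound ignores them, and our lower bound can hold them constant. Algorithm 1 of Xu et al. (2026) then returns
$$S_t=\{v:\ v\text{ lies in a slice}\le t\text{ and has a child in a slice}>t\}.$$

**Definition 3.1 (Redundant variables).** A variable is *redundant* if it is not a reward and belongs to no $S_t$. Let $U$ be the set of redundant variables. All other variables, together with the actions, form the *observed* set $O$.

The proofs of our two theorems use only that each variable in $U$ has a child, and that all its children lie in its own slice. They therefore also apply after any fixed set of redundant variables has been moved into $O$.

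**Online RL with a Query Budget.** A *task* is a known return function $g(x_O)\in[0,1]$. The normalized sum of the rewards is one example. Redundant variables have no later children, so every task has an optimal policy that is a deterministic function of the observed history. Let $\Pi$ be the finite set of these policies, and write $V^\pi_\theta=\mathbb E^\pi_\theta[g]$.

**Definition 3.2 (Sample complexity).** A *$b$-query learner* sees $O$ in every episode. It may also read at most $b$ redundant variables per episode, chosen adaptively. Let $N_b(\varepsilon)$ be the least $N$ such that, for every task, some $b$-query learner uses $N$ episodes and, for every $\theta^*$, outputs an $\varepsilon$-optimal policy with probability at least $2/3$.

Thus $N_0$ is the cost of learning from the minimal state alone.

## 4 Exposure Width & Rotating Exposure

Section 4.1 defines the width, and Sections 4.2 and 4.3 give the two bounds. All proofs are in the appendix.

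### 4.1 From DAG to Exposure Width

For $Y\subseteq V$, define the *boundary*
$$\partial Y=U\cap\mathbf{fam}(Y)\cap\mathbf{fam}(V\setminus Y).$$
These are the redundant variables that must be read to separate the mechanisms in $Y$ from the others. Let $f(Y)$ be the maximum number of vertex-disjoint directed paths from the actions to $\mathbf{fam}(Y)$, allowing paths of length zero.

**Definition 4.1 (Exposure width).** Two variables are *$b$-linked* if every set $Y$ containing exactly one of them has $|\partial Y|>b$. This is an equivalence relation, and its classes are the *$b$-classes*. Define
$$w(C)=\min_{C\subseteq Y\subseteq V}\bigl(|\partial Y|+f(Y)\bigr),\qquad w_b=\max_{b\text{-classes }C}w(C).$$

The minimum has a dual description by paths.

**Definition 4.2 (Routes).** A *route* to $C$ consists of a directed path from an action to a node of $\mathbf{fam}(v_0)$, followed by a sequence
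$$v_0,h_1,v_1,\dots,h_r,v_r\qquad(r\ge0).$$
Here the $v_j$ are distinct variables and $v_r\in C$. The *connectors* $h_j$ are distinct and satisfy $h_j\in U\cap\mathbf{fam}(v_{j-1})\cap\mathbf{fam}(v_j)$. Routes are *disjoint* if their directed paths are vertex-disjoint and no two routes share a connector.

A route first follows causal influence. It then crosses redundant variables in either direction.

**Proposition 4.3 (Computing the width).**

1. $w(C)$ is the maximum number of disjoint routes to $C$.
2. The $b$-classes and $w_b$ are computable in polynomial time.
3. $w_b$ is nonincreasing in $b$. Every $0$-class satisfies $w(C)=f(C)$, and $w_b\le 2d+1$ for $b>d$.

### 4.2 Rotating Exposure

The $b$-classes can be arranged in a tree whose edges correspond to boundaries of size at most $b$. In each episode, our learner reads one of these boundaries at random (Algorithm 1, Appendix C). The reading is used only for estimation and can be taken after the episode ends.

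**Theorem 4.4 (Sufficiency of small width).** For every graph, every $b\ge0$ and every $\varepsilon\in(0,1)$,
$$N_b(\varepsilon)\le\widetilde O\!\left(\frac{n^8\,q^{d+1}}{\varepsilon^4}\;q^{2w_b}\right),$$
where $\widetilde O$ hides factors polylogarithmic in the displayed expression.

The proof has two steps. First, we show that the error of a candidate model is comparable to the errors obtained by substituting it into the true model on one class at a time. This holds even when the boundary of a class is too large to read in a single episode. Second, we show that exploration reduces the error on a class $C$ at a rate governed by $q^{w(C)}$.

### 4.3 Necessity of Redundancy

Let $\Delta\ge1$ bound the number of children of a redundant variable. For each variable with at least two redundant parents, choose a *drain*: a directed path from it that stops at its first observed variable. The drain has length zero if the variable is itself observed. The *congestion* $c$ is the largest number of drains through one vertex, minimized over these choices. If every redundant variable is within $r$ edges of an observed descendant, then $c\le1+d+\dots+d^r$.

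**Theorem 4.5 (Necessity of small width).** Let $(w,\ell)$ be either of the following pairs:

- **(a)** $w=w_b$ and $\ell=\left\lfloor\dfrac{\log_2q-\Delta}{2+c\lfloor d/2\rfloor}\right\rfloor$;
- **(b)** $w=\max_{b\text{-classes }C}f(C)$ and $\ell=\lfloor\log_2q\rfloor-\Delta$.

If $\ell\ge1$ and $w\ge b$, then
$$N_b(1/4)\ \ge\ \frac{2^{\ell(w-b)}}{3\binom wb}-1 .$$
The hard task is a function of a single transition.

The construction stores a key in the mechanisms of one class. Each route compares one symbol of the key with one action. Queries cannot split the class, and each query disables at most one comparison. The learner gains no information until it guesses all but $b$ symbols at once.

Part (b) does not involve $c$, and it gives $w=w_0$ when $b=0$. Combining the two theorems gives the following.

**Corollary 4.6 (Graphical criterion for efficient learning).** Fix $b,d,\Delta,c$ and $q\ge2^{\Delta+2+c\lfloor d/2\rfloor}$. On any family of graphs satisfying these bounds, $N_b(\varepsilon)$ is polynomial in $n$ and $1/\varepsilon$ if and only if $w_b=O(\log n)$. For $b=0$, this holds for every fixed $q\ge2^{\Delta+1}$, with no bound on congestion.

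## 5 Examples

**A Family of Graphs.** Take a connected undirected graph $\Lambda$ of maximum degree three, and mark $k$ of its vertices as *driven*. Build a time series DAG as follows.

- The first $k$ actions each have one child. These children $x_i$ correspond to the driven vertices.
- The next slice has a parentless variable $h_e$ for each edge $e$ of $\Lambda$, and a variable $y_i$ for each vertex $i$. The parents of $y_i$ are the $h_e$ with $e\ni i$, together with $x_i$ if $i$ is driven.
- A chain of later variables, one per slice, reads the $y_i$ one at a time and ends in a reward.

The redundant variables are exactly the $h_e$. We have $d\le4$, $\Delta=2$ and $c\le1$, so Corollary 4.6 applies with $q=64$.

Two variables $y_i,y_j$ are $b$-linked exactly when no $b$ edges of $\Lambda$ separate $i$ from $j$. The class corresponding to a vertex set $C$ has width
$$\min_{Y\supseteq C}\bigl(\#\{\text{edges of }\Lambda\text{ leaving }Y\}+\#\{\text{driven vertices in }Y\}\bigr).$$
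All remaining classes have width at most two. Table 1 follows from this formula, taking $Y=C$ for the constant bounds.

| $\Lambda$ | Driven vertices | $w_0$ | $w_1$ | $w_2$ | $w_3$ | Least budget for polynomial learning |
|---|---|---|---|---|---|---|
| Tree | all | $k$ | $\le4$ | $\le4$ | $\le4$ | 1 |
| Cycle | all | $k$ | $k$ | $\le3$ | $\le3$ | 2 |
| Two vertices joined by three equal paths | all | $k$ | $k$ | $\le8$ | $\le4$ | 2 |
| 3-edge-connected cubic graph, each edge subdivided once | subdividing vertices | $k$ | $k$ | $k$ | $\le3$ | 3 |

*Table 1: Exposure widths for large $k$. In every row, $n=O(k)$.*

**One Reading Can Suffice.** For a tree, learning from the minimal state takes $2^{\Omega(n)}$ episodes. This holds even for the graph's own reward node (Remark D.2). One query per episode makes learning polynomial, although it cannot reveal all the parents of any internal $y_i$.

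**Changing the Selection Matters.** For a cycle, two rotating queries suffice. Permanently adding $s\ge1$ redundant variables to the state instead leaves a path with at least $k/s$ vertices. A fixed selection therefore needs $\Omega(k/\log k)$ variables.

**Isolation Is Not the Criterion.** In the third row, any two queries leave the branch vertices attached to $\Omega(k)$ driven vertices, yet two queries suffice. In the fourth row, two queries reveal the entire family of any variable that an action can influence, yet learning with two queries is exponential. The key is stored in mechanisms that no action reaches.

## AI Use Statement

This paper, including its proofs, was written by an AI model. The proofs have not been independently verified.

# Appendix

## A Limitations

The bounds match up to a polynomial, and we have not optimized the exponents. The upper bound holds on every graph, but we do not claim that it is tight for small alphabets, for unbounded $\Delta$, or for unbounded congestion when $b\ge1$. The quantity $N_b$ concerns the hardest task on the state, and a particular task may be easier. The results are statistical: Algorithm 1 is not computationally efficient, and we do not analyze the training of MOSE, whose selector inspects the whole history window.

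## B Proof of Proposition 4.3

Build a network with three kinds of vertices:

- a directed copy of $\mathcal G$, with unit vertex capacities;
- an uncapacitated vertex $[v]$ for each variable, with arcs into it from the copies of all nodes in $\mathbf{fam}(v)$;
- a unit-capacity connector for each $h\in U$, joined in both directions to every $[v]$ with $h\in\mathbf{fam}(v)$.

The sources are the actions, and the sinks are the $[v]$ with $v\in C$. An integral maximum flow decomposes into disjoint routes, and disjoint routes define a flow.

Given $Y\supseteq C$, Menger's theorem provides $f(Y)$ vertices meeting all directed paths from the actions to $\mathbf{fam}(Y)$. Together with the connectors in $\partial Y$, they form a cut.

Conversely, given a finite-capacity cut, let $Y$ consist of those $v$ for which $[v]$ still reaches a sink. Then $Y\supseteq C$. The cut contains every connector in $\partial Y$, and it meets every directed path from an action to $\mathbf{fam}(Y)$. Hence the minimum cut is $w(C)$, which proves part 1.

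Similarly, the minimum of $|\partial Y|$ over sets separating $u$ from $v$ is the maximum flow from $[u]$ to $[v]$ through connectors. This proves part 2.

Increasing $b$ refines the classes, and $w(C)$ is monotone in $C$. A $0$-class has empty boundary and $f$ is monotone, so $w(C)=f(C)$. Finally, $|\partial\{v\}|\le d+1$ and $f(\{v\})\le d$. For $b>d$, all classes are therefore singletons of width at most $2d+1$. ∎

## C Proof of Theorem 4.4

### C.1 The Algorithm

The function $Y\mapsto|\partial Y|$ is the cut function of the hypergraph with one edge $\{h\}\cup\mathrm{children}(h)$ for each $h\in U$. It is therefore symmetric and submodular.

We use the Gomory–Hu theorem in the following form (Gomory and Hu, 1961; Goemans and Ramakrishnan, 1995). *For a symmetric submodular function on the subsets of $V$, there is a tree on $V$ such that deleting any edge $uv$ gives a bipartition of minimum value among those separating $u$ from $v$.*

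Contract the tree edges of value greater than $b$. Each contracted edge joins $b$-linked variables, and no remaining edge separates $b$-linked variables. The result is thus a tree $\mathcal T$ on the $b$-classes. Root it arbitrarily.

For an edge $e$ of $\mathcal T$, let $Q_e$ be the common boundary of its two sides, so $|Q_e|\le b$. Let $\mathcal Q$ consist of these sets and $\emptyset$. Then $|\mathcal Q|\le n$.

For a number of episodes $K$, put $M=2nqK$. Let $\Theta$ be the set of models whose entries are positive multiples of $1/M$. Then $|\Theta|\le M^{nq^{d+1}}$. Put $L=\log(6|\Theta|/\varepsilon)$.

**Algorithm 1 (Rotating exposure).** For $k=1,\dots,K$:

1. Let $\Theta_k\subseteq\Theta$ contain the models whose log-likelihood on earlier episodes is within $2L+1$ of the maximum.
2. Choose $(\theta_k,\pi_k)\in\Theta_k\times\Pi$ maximizing $V_\theta^\pi$.
3. Run $\pi_k$, draw $Q$ uniformly from $\mathcal Q$, and record $x_{O\cup Q}$.

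Output one of $\pi_1,\dots,\pi_K$ uniformly at random.

We bound the expected suboptimality of the output. This quantity is continuous in $\theta^*$, so we may assume that $\theta^*$ is strictly positive. All models in this appendix section are then strictly positive.

### C.2 Reduction to One Class

Write $D_Q^\pi(\theta,\theta')$ for the total variation distance between the laws of $x_{O\cup Q}$ under policy $\pi$. Let $\theta[Y]$ be the model that uses $\theta$ on $Y$ and $\theta^*$ elsewhere.

Call the variables in $(U\cap Y)\setminus\partial Y$ *internal* to $Y$. They occur only in mechanisms of $Y$. Define
$$\Phi_Y^\theta=\sum_{\text{internal values}}\ \prod_{v\in Y}\theta_v .$$
This is a function of $x_{O\cup\partial Y}$. The law of $x_{O\cup\partial Y}$ is the product of the policy factors, $\Phi_Y^\theta$ and $\Phi^\theta_{V\setminus Y}$.

We need one more factorization. Truncate the sum and product defining $\Phi_Y^\theta$ at successive positions in the topological order. Adding an internal variable leaves the expression unchanged. Adding any other $v\in Y$ multiplies it by a ratio that sums to one over $x_v$. Hence
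$$\Phi_Y^\theta=\prod_{v\in Y\text{ not internal}}t^\theta_v, \tag{1}$$
where $t_v^\theta$ is a probability kernel for $x_v$ given the earlier coordinates of $O\cup\partial Y$. It depends only on the mechanisms in $Y$.

Let $\mathcal L$ list the pairs $(C,Q_e)$, one for each edge $e$ of $\mathcal T$ and each endpoint $C$, together with $(\text{root},\emptyset)$. Then $|\mathcal L|\le2n$.

**Lemma C.1 (Queries control each class).** For $(C,Q)\in\mathcal L$,
$$D_Q^\pi(\theta[C],\theta^*)\le(2n+1)\,\eta,\qquad\text{where }\eta=\max_{Q'\in\mathcal Q}D_{Q'}^\pi(\theta,\theta^*).$$

*Proof.* We use two standard facts. If laws $P,P'$ are sequential products of kernels $t_v,t'_v$, then
$$\mathrm{TV}(P,P')\le\sum_v\mathbb E_P\,\mathrm{TV}(t_v,t'_v),\qquad \mathbb E_P\,\mathrm{TV}(t_v,t'_v)\le2\,\mathrm{TV}(P,P'). \tag{2}$$
The first follows by replacing kernels one at a time. The second is the triangle inequality applied to $P_{<v}t_v$, $P'_{<v}t'_v$ and $P_{<v}t'_v$.

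Let $Y_1,\dots,Y_m$ be the sets of variables in the components of $\mathcal T-C$. Sum out the internal variables of every $Y_i$. All coordinates of $O$, of $\mathbf{fam}(C)$ and of every $\partial Y_i$ remain.

By (1), the laws of the remaining coordinates under $\theta$ and $\theta[C]$ are sequential products. They differ only in the kernels belonging to the sets $Y_i$, of which there are at most $n$.

For a kernel belonging to $Y_i$, apply the second inequality of (2) to the laws of $x_{O\cup\partial Y_i}$ under $\theta$ and $\theta^*$. This gives $\mathbb E_\theta^\pi\,\mathrm{TV}(t_v^\theta,t_v^{\theta^*})\le2\eta$. The first inequality of (2) now gives $D_Q^\pi(\theta,\theta[C])\le2n\eta$. The triangle inequality finishes the proof. ∎

**Lemma C.2 (The classes control the model).**
$$D_\emptyset^\pi(\theta,\theta^*)\le\sum_{(C,Q)\in\mathcal L}D_Q^\pi(\theta[C],\theta^*).$$

*Proof.* Let $Y_C$ be the union of the classes in the subtree rooted at $C$, and put
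$$a(C)=D^\pi_{\partial Y_C}(\theta[Y_C],\theta^*).$$
For each child $C_i$ of $C$, write $Y_i=Y_{C_i}$ and $r_i=\Phi^\theta_{Y_i}/\Phi^{\theta^*}_{Y_i}$. Then $a(C_i)=\mathbb E^\pi_{\theta^*}(1-r_i)_+$.

Sum out the internal variables of all the $Y_i$. None of them lies in $\partial Y_C$. On the remaining coordinates, the likelihood ratio of $\theta[Y_C]$ to $\theta[C]$ is $\prod_ir_i$. Therefore
$$
\begin{aligned}
D^\pi_{\partial Y_C}(\theta[Y_C],\theta[C])
&\le\mathbb E^\pi_{\theta[C]}\Bigl(1-\prod_ir_i\Bigr)_+
\le\sum_i\mathbb E^\pi_{\theta[C]}(1-r_i)_+\\
&\le\sum_i\Bigl(a(C_i)+D^\pi_{\partial Y_i}(\theta[C],\theta^*)\Bigr).
\end{aligned}
$$
The last step holds because $(1-r_i)_+$ is a $[0,1]$-valued function of $x_{O\cup\partial Y_i}$.

Adding $D^\pi_{\partial Y_C}(\theta[C],\theta^*)$ gives a bound on $a(C)$. Unroll this recursion from the root, where $Y_C=V$ and $\partial V=\emptyset$. Each term of $\mathcal L$ appears once. ∎

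### C.3 Exploration on One Class

**Lemma C.3 (Coverage).** For every model and every $Z\subseteq\mathbf{fam}(Y)$,
$$\sum_z\max_{\pi\in\Pi}\mathbb P^\pi(x_Z=z)\le q^{f(Y)}.$$

*Proof.* By Menger's theorem, some set $F$ of $f(Y)$ nodes meets all directed paths from the actions to $\mathbf{fam}(Y)$. Realize the mechanisms as functions of their parents and independent noises $\xi$.

No action reaches $Z$ while avoiding $F$. Hence $x_Z=\psi(x_F,\xi)$ for a function $\psi$ that does not depend on the policy. It follows that
$$\mathbb P^\pi(x_Z=z)\le\sum_u\mathbb P(\psi(u,\xi)=z),$$
where $u$ ranges over the $q^{f(Y)}$ values of $x_F$. Sum over $z$. ∎

**Lemma C.4 (Potential for seminorms).** Let $s_1,\dots,s_K$ be seminorms on $\mathbb R^m$, each bounded by $\|\cdot\|_1$. For $\lambda>0$, put
$$\nu_k(u)=\lambda\|u\|_1+\sum_{j<k}s_j(u),\qquad\rho_k=\max_{u\ne0}\frac{s_k(u)}{\nu_k(u)}.$$
Then $\sum_k\min(1,\rho_k)\le3m\log(1+K/\lambda)$.

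*Proof.* Let $I_k=\int e^{-\nu_k(u)}\,du$. Since $\nu_{K+1}\le(\lambda+K)\|\cdot\|_1$, we have $I_{K+1}/I_1\ge(1+K/\lambda)^{-m}$.

Suppose $\rho_k>0$. Choose $u_0$ with $\nu_k(u_0)=1$ and $s_k(u_0)=\rho_k$. By Hahn–Banach, there is a linear functional $\varphi$ with $|\varphi|\le s_k$ and $\varphi(u_0)=\rho_k$.

Draw $u$ with density $e^{-\nu_k}/I_k$, and write $u=u'+\tau u_0$ with $\varphi(u')=0$. Given $u'$, the logarithm of the density of $\tau$ is $1$-Lipschitz, so that density is at most $1/2$. Thus
$$\frac{I_{k+1}}{I_k}\le\mathbb E\,e^{-\rho_k|\tau|}\le\int_0^1e^{-\rho_k\tau}\,d\tau\le e^{-\min(1,\rho_k)/3}.$$
The resulting bound is trivial when $\rho_k=0$. Multiply over $k$ and take logarithms. ∎

Put $\Gamma=3q^{w_b}\log(1+Kq^{w_b})$.

**Lemma C.5 (Past errors control future errors).** Fix $(C,Q)\in\mathcal L$ and write $\delta_{jk}=D_Q^{\pi_j}(\theta_k[C],\theta^*)$. If $B\ge1$ and $\sum_{j<k}\delta_{jk}\le B$ for every $k$, then
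$$\sum_{k=1}^K\delta_{kk}\le\Gamma+2\sqrt{\Gamma BK}.$$

*Proof.* Choose $Y\supseteq C$ attaining $w(C)$, and write $f=f(Y)$. We use three groups of values:

- $z$, the values on $\partial Y$;
- $o$, the values on $\bigl((O\cup Q)\cap\mathbf{fam}(Y)\bigr)\setminus\partial Y$;
- $o'$, the other values on $O\cup Q$, including any queried coordinates of $\partial Y$.

The law of the record factors as
$$\mathbb P^\pi_{\theta[C]}(o,o')=\sum_zF^\theta(o,z)\,E^\pi(o,o',z).$$
Here $F^\theta$ is the product of the mechanisms of $\theta[C]$ in $Y$, summed over the unqueried internal variables. The factor $E^\pi$ is the product of the policy and the true mechanisms outside $Y$, summed over the unqueried redundant variables outside $\mathbf{fam}(Y)$. It also includes the indicator that $o'$ and $z$ agree on their common coordinates.

Put $\bar E(o,z)=\max_\pi\sum_{o'}E^\pi(o,o',z)$ and $\mu(o)=\max_\pi\mathbb P^\pi_{\theta^*}(o)$. Since $F^\theta\bar E=\max_\pi\mathbb P^\pi_{\theta[C]}(o,z)$, Lemma C.3 gives
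$$\sum_{o,z}F^\theta(o,z)\bar E(o,z)\le q^f,\qquad\sum_o\mu(o)\le q^f .$$

For each $o$, define vectors and seminorms in dimension $q^{|\partial Y|}$ by
$$u_{k,o}(z)=(F^{\theta_k}-F^{\theta^*})(o,z)\,\bar E(o,z),\qquad s_{j,o}(u)=\sum_{o'}\Bigl|\sum_zu(z)\frac{E^{\pi_j}(o,o',z)}{\bar E(o,z)}\Bigr|,$$
with $0/0=0$. They satisfy
$$s_{j,o}\le\|\cdot\|_1,\qquad\sum_o\|u_{k,o}\|_1\le2q^f,\qquad\sum_os_{j,o}(u_{k,o})=2\delta_{jk}.$$

Apply Lemma C.4 for each $o$ with $\lambda=q^{-f}$. Write $\bar\rho_{k,o}=\min(1,\rho_{k,o})$ and $a_{k,o}=\nu_{k,o}(u_{k,o})$. Then
$$\sum_{k,o}\mu(o)\bar\rho_{k,o}\le\Gamma,\qquad\sum_oa_{k,o}\le2+2B\le4B. \tag{3}$$

Total variation equals the sum of the positive parts of the true probabilities minus the candidate probabilities. The contribution of a given $o$ to $\delta_{kk}$ is therefore at most
$$\min\{\mu(o),\ \rho_{k,o}a_{k,o}\}\le\mu(o)\bar\rho_{k,o}+\sqrt{\mu(o)\bar\rho_{k,o}\,a_{k,o}} .$$
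The first term on the right covers the case $\rho_{k,o}\ge1$, and the second covers $\rho_{k,o}<1$. Sum over $k$ and $o$, and apply Cauchy–Schwarz with (3). ∎

### C.4 Completing the Proof

Let $\mathrm{LR}_k(\theta)$ be the log-likelihood ratio of $\theta$ to $\theta^*$ on the first $k-1$ records. Let $H_j^2(\theta)=1-\sum\sqrt{P_\theta P_{\theta^*}}$ be the squared Hellinger distance between the two laws of record $j$, including its random query set.

For each $\theta$, the process $\exp\bigl(\mathrm{LR}_k(\theta)/2+\sum_{j<k}H_j^2(\theta)\bigr)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\varepsilon/6$,
$$\tfrac12\mathrm{LR}_k(\theta)+\sum_{j<k}H_j^2(\theta)\le L\qquad\text{for all }k\text{ and all }\theta\in\Theta. \tag{4}$$
Assume that (4) holds.

There is a model $\theta^\circ\in\Theta$ with $\theta^\circ\ge(1-q/M)\theta^*$ entrywise. To obtain it, replace each entry $p$ by $(\lfloor(M-q)p\rfloor+1)/M$ and distribute the remaining mass in each row. Every trajectory then has at least $1-1/(2K)$ times its true probability.

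Consequently $\mathrm{LR}_k(\theta^\circ)\ge-1$, and values under $\theta^\circ$ and $\theta^*$ differ by at most $1/(2K)$. By (4), all log-likelihood ratios are at most $2L$, so $\theta^\circ\in\Theta_k$. Also $\mathrm{LR}_k(\theta_k)\ge-2L-2$, so (4) gives
$$\sum_{j<k}H_j^2(\theta_k)\le\beta:=2L+1 .$$

The quantity $H_j^2$ is an average over at most $n$ query sets, and $\mathrm{TV}^2\le2H^2$. Hence
$$\sum_{j<k}\max_{Q\in\mathcal Q}D_Q^{\pi_j}(\theta_k,\theta^*)\le\sqrt{2n\beta K}.$$
By Lemma C.1, Lemma C.5 applies to every pair in $\mathcal L$ with $B=(2n+1)\sqrt{2n\beta K}$. Optimism and Lemma C.2 now give
$$\sum_k\Bigl(\max_\pi V^\pi_{\theta^*}-V^{\pi_k}_{\theta^*}\Bigr)\le\tfrac12+\sum_kD_\emptyset^{\pi_k}(\theta_k,\theta^*)\le\tfrac12+2n\bigl(\Gamma+2\sqrt{\Gamma BK}\bigr).$$

The right side is at most $\varepsilon K/6$ once $K$ exceeds an absolute constant times $n^7\Gamma^2\beta/\varepsilon^4$. Since $\beta=O(nq^{d+1}\log M+\log(1/\varepsilon))$, this holds for some $K$ of the stated order. The expected suboptimality is then at most $\varepsilon/3$, and Markov's inequality gives success probability at least $2/3$. ∎

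## D Proof of Theorem 4.5

Choose a $b$-class $C$ and $w$ disjoint routes to it. In case (a) these come from Proposition 4.3. In case (b) take $f(C)$ routes without connectors.

For $Q\subseteq U$, let $\mathcal H_Q$ be the undirected graph on $V$ that joins each $h\in U\setminus Q$ to its children. The boundary of any component of $\mathcal H_Q$ is contained in $Q$. Therefore
$$|Q|\le b\quad\Longrightarrow\quad C\text{ lies in one component of }\mathcal H_Q. \tag{5}$$
Let $J$ be the component of $\mathcal H_\emptyset$ containing $C$. It lies in a single slice. It contains all the $v_j$ and $h_j$ of the routes, and the drains of its variables.

### D.1 Construction

A *symbol* is an element of $\mathbb F_2^\ell$. All sums and inner products below are over $\mathbb F_2$. The value of a variable will be a tuple of symbols and bits, and variables that are assigned nothing are constant. We define a model $\theta^\kappa$ for each key $\kappa=(\kappa_1,\dots,\kappa_w)\in(\mathbb F_2^\ell)^w$.

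**Guesses.** Fix a map from action values onto symbols. The action starting route $i$ selects a symbol $\gamma_i$, which is copied along the directed path of that route. The mechanism of its variable $v_0$ thus has access to $\gamma_i$. The routes start at distinct actions, all of which precede $J$. Call $\gamma=(\gamma_1,\dots,\gamma_w)$ the *guess*.

**Connector Symbols.** Consider a route $v_0,h_1,\dots,h_r,v_r$ with $r\ge1$. Each connector $h_j$ stores a symbol $z_j$. There are two cases at an interior variable $v_j$.

- If $v_j$ is one of $h_j,h_{j+1}$, then the other is its parent. In this case $v_j$ copies that parent's symbol, so $z_j=z_{j+1}$.
- Otherwise both connectors are parents of $v_j$. In this case $v_j$ computes $z_j+z_{j+1}$ and *publishes* it by copying it along its drain to an observed variable.

Every connector symbol that is not copied is drawn uniformly and independently.

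The publishing variables divide the connectors into consecutive runs. A run of $m$ connectors has $m-1$ copy operations with distinct targets, so it has exactly one fresh symbol. The runs therefore carry independent uniform symbols.

For route $i$, write $\zeta_i=z_r$, and let $\sigma_i$ be the sum of its published symbols. Then $\sigma_i=z_1+z_r$. Moreover, $\zeta_i$ is uniform and independent of the whole list of published symbols.

**Charges.** Route $i$ assigns the bit $\langle\gamma_i,z_1\rangle$ to $v_0$ and the bit $\langle\kappa_i,z_r\rangle$ to $v_r$. If $r=0$, then $v_0$ draws a uniform symbol $\zeta_i$ without storing it and receives $\langle\gamma_i+\kappa_i,\zeta_i\rangle$. We put $\sigma_i=0$ in that case.

The *charge* $e_v$ is the sum of the bits assigned to $v$. The mechanism of $v$ can compute it. The total contribution of route $i$ is
$$\langle\gamma_i,\sigma_i\rangle+\langle\gamma_i+\kappa_i,\zeta_i\rangle. \tag{6}$$
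The key appears only in the charges of variables in $C$.

**Parity Bits.** Each redundant variable in $J$ stores one bit for each outgoing edge. Each observed variable $v\in J$ stores a bit $p_v$, and we put $p_v=0$ for redundant $v$. For every $v\in J$ we impose
$$p_v+\sum_{\text{edges of }\mathcal H_\emptyset\text{ at }v}(\text{edge bit})=e_v. \tag{7}$$
A redundant variable draws its outgoing bits uniformly subject to (7). An observed variable solves (7) for $p_v$. Given all the symbols, the bits are thus uniform on the solution set of (7).

**Alphabet Size.** A variable stores at most $\Delta$ parity bits, one guess symbol and one connector symbol. Each variable publishes at most $\lfloor d/2\rfloor$ sums, because routes do not share connectors. Hence each variable carries at most $c\lfloor d/2\rfloor$ published symbols. In case (b), only parity bits and guess symbols are stored. In both cases the choice of $\ell$ ensures that $q$ values suffice.

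**The Task.** Let
$$g=\mathbf 1\Bigl\{\sum_{v\in J}p_v=\sum_i\langle\gamma_i,\sigma_i\rangle\Bigr\}.$$
This function does not depend on $\kappa$. If $J$ lies in slice $t$, each directed path meets $S_{t-1}\cup\{A_{t-1}\}$, so $g$ is a function of one transition.

Summing (7) over $J$ and using (6) shows that $g=1$ exactly when $\sum_i\langle\gamma_i+\kappa_i,\zeta_i\rangle=0$. Guessing $\kappa$ therefore earns return $1$.

**The Null Model.** Let $\theta^{\mathrm{null}}$ be the model with key zero in which one variable of $C$ adds an independent, unstored fair bit to its charge. In this model, $g$ is a fair bit independent of the guess.

### D.2 Secrecy

Call a guess *far* from $\kappa$ if it differs from $\kappa$ in more than $b$ positions, and *near* otherwise.

**Lemma D.1 (Far guesses reveal nothing).** Fix an action sequence whose guess is far from $\kappa$, and a set $Q\subseteq U$ with $|Q|\le b$. Then $x_{O\cup Q}$ has the same law under $\theta^\kappa$ and $\theta^{\mathrm{null}}$.

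*Proof.* The visible symbols are guesses, published sums, and connector symbols stored in $Q$. Their joint law is the same in both models. The visible bits are the $p_v$ and the bits on edges leaving variables of $Q$.

Condition on all symbols and charges. Given the visible bits, (7) is a linear system in the remaining bits. Its matrix is the incidence matrix of $\mathcal H_Q$ restricted to $J$. Such a system is solvable exactly when its right side sums to zero on every component, and the number of solutions is then constant. Hence the conditional law of the visible bits depends only on the total charge of each component.

By (5), one component $J_0$ contains $C$. The charges of the other components involve neither the key nor the extra bit of the null model. It remains to show that, in both models, the total charge of $J_0$ is a fair bit independent of the other components' charges and the visible symbols.

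In the null model, the extra bit ensures this.

In $\theta^\kappa$, at most $b$ routes have a connector in $Q$. Since the guess is far, some route $i$ has $\gamma_i\ne\kappa_i$ and no connector in $Q$. All its variables $v_j$ lie in $J_0$, so it contributes (6) to $J_0$ and nothing to any other component. Its symbol $\zeta_i$ is uniform and independent of the visible symbols and of all other routes. Thus $\langle\gamma_i+\kappa_i,\zeta_i\rangle$ supplies the required fair bit. ∎

### D.3 Completing the Proof

Consider the complete transcript of an episode, including its adaptive queries. Its probability is the product of the learner's choice probabilities and the probability of the revealed values under the recorded action sequence. By Lemma D.1, every transcript with a far guess has the same probability under $\theta^\kappa$ and $\theta^{\mathrm{null}}$.

It follows that a policy which makes a near guess with probability $\alpha$ has value at most $\alpha+(1-\alpha)/2$ under $\theta^\kappa$. A $1/4$-optimal policy must therefore have $\alpha\ge1/2$.

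Suppose a learner succeeds with $N$ episodes, and run its output policy for one more episode. Under each $\theta^\kappa$, one of these $N+1$ guesses is near $\kappa$ with probability at least $\frac23\cdot\frac12=\frac13$.

The probability that all guesses are far from $\kappa$ is the same under $\theta^\kappa$ and $\theta^{\mathrm{null}}$. The lower bound of $1/3$ therefore also holds under $\theta^{\mathrm{null}}$, for every $\kappa$. Each guess is near at most $\binom wb2^{\ell b}$ of the $2^{\ell w}$ keys. Averaging over $\kappa$ gives
$$\frac13\le(N+1)\binom wb\,2^{-\ell(w-b)},$$
which is the claimed bound. ∎

**Remark D.2 (Using the graph's own reward).** In case (b), all $\sigma_i$ vanish, so $g$ tests the parity of the $p_v$. Suppose every variable in $J$ is an ancestor of one reward node. Choose a directed tree leading from these variables to that node, and use one more bit per variable to accumulate the $p_v$ along it. The reward node can then output $g$, with all other rewards equal to zero. The new bits are functions of observed bits, so Lemma D.1 is unchanged. Theorem 4.5(b) therefore holds for the ordinary sum of rewards, with $\ell$ reduced by one.
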